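\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of Exactness for Extended Neighborhood\\
Message Passing in Loopy Factor Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belief propagation is exact on trees, but loops can destroy both its
convergence and its accuracy. Yang, Wang, and Lan introduced extended
neighborhood message passing (ENMP) and proved that, once its parameter
covers the longest loop, the messages reach a unique fixed point within as
many iterations as there are variables and give the exact marginals. We give
a short, self-contained proof of this theorem. Merge factor nodes that lie
on a common loop. The resulting graph is a tree, and the extended
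neighborhoods are its balls of radius two. An ENMP update is then the
sum-product rule applied to two levels of this tree, and one induction yields
convergence, uniqueness, and exactness. The proof covers discrete and
continuous variables, factors of any arity, and arbitrary initial messages.
\end{abstract}

\section{Introduction}

A factor graph records how a joint distribution splits into local functions.
When the graph is a tree, the sum-product algorithm, or belief propagation
(BP), computes all marginals exactly~\cite{KFL}. This paper concerns an
extension of that guarantee to graphs with loops.

One approach to loops is to enlarge the neighborhood that each node treats
exactly, as Kirkley \emph{et al.}~\cite{KCN} did for pairwise models.
Yang \emph{et al.}~\cite{YWL} developed this approach into extended
neighborhood message passing (ENMP) for general factor graphs. Their main
theorem~\cite[Theorem~1]{YWL} gives finite convergence and exact marginals
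when the neighborhood parameter is large enough. Its proof expands the
neighborhoods recursively into layers. An auxiliary lemma and a four-part
lemma, proved in seven separate arguments, show that the branches of this
expansion are connected and disjoint, that they terminate, and that they
count each factor once. Two inductions on an update depth follow.

Another line of work explains the exactness of neighborhood methods through
an underlying tree. Hack \emph{et al.}~\cite{HHMP} interpret the method
of~\cite{KCN} as computing on one tree for each root, and extend it to general
graphical models. Closest to our argument, Hack~\cite{Hack} groups the
neighborhood intersections of a pairwise model with bounded loops into classes
that form a hypertree. These works use finite alphabets, and their
neighborhoods and messages differ from those of ENMP. Merging nodes to remove
loops is classical~\cite[Sec.~VI]{KFL}, as is the tree formed by the blocks
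and cut nodes of a graph~\cite{Harary}; see~\cite{BS} for blocks of
hypergraphs.

The idea of an underlying tree and the sum-product induction on it therefore
belong to earlier work. What we add is the identification of the ENMP
neighborhoods with the balls of radius two in a single graph, obtained by
merging factors. It simplifies the proof in two ways.
\begin{itemize}
\item The merged factors are the classes of an equivalence relation, so they
partition the factor set by definition. We need neither the layered expansion
of~\cite{YWL} nor a comparison of neighborhood intersections as
in~\cite[Claim~2]{Hack}. One loop argument shows that the merged graph is a
tree.
\item The limit of each message is an explicit integral over a subtree. One
induction shows that it is reached from every initialization, which gives all
the conclusions of the theorem.
\end{itemize}
The only result used without proof is Tonelli's theorem: a nonnegative
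measurable function on a product of $\sigma$-finite measure spaces can be
integrated one variable at a time, in any order.

Section~\ref{sec:model} recalls the model and the ENMP rules.
Section~\ref{sec:method} introduces the merged graph and proves the theorem,
and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app} proves the one
lemma that is needed.

\section{Modeling and Problem Formulation}\label{sec:model}

Let $\mathbb G=(\mathcal X,\mathcal F,\mathcal E)$ be the finite bipartite
factor graph of
\[
P(\bm x)=\frac1Z\prod_{f\in\mathcal F}f(\bm x_f),\qquad 0<Z<\infty,
\]
where each factor $f$ is a nonnegative measurable function of the variables
$\bm x_f\subseteq\mathcal X$ adjacent to it. Each variable is integrated
against a $\sigma$-finite measure, such as counting measure for a discrete
variable or Lebesgue measure for a continuous one. The goal is to compute the
marginals $P(x_i)$.

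A \emph{loop} is a cycle without repeated nodes, and $\mathcal L_{\max}$ is
the greatest length of a loop in $\mathbb G$. Fix an integer $r\ge0$, and call
a loop \emph{short} if its length is at most $r+2$. The neighborhoods
of~\cite{YWL} are induced subgraphs, so we identify them with their node sets.

\begin{definition}[Neighborhoods~\cite{YWL}]\label{def:nbhd}
\leavevmode
\begin{enumerate}
\item[(a)] The \emph{preliminary neighborhood} $M_v$ of a node $v$ consists of
$v$, its neighbors, and the nodes of all short loops through $v$.
\item[(b)] The \emph{extended neighborhood} $N_i$ of $x_i$ is the smallest
node set that contains $M_{x_i}$ and contains $M_f$ for each of its
factors~$f$.
\item[(c)] For $x_j\in N_i$ with $j\ne i$, the \emph{residual neighborhood}
$N_{j\setminus i}$ consists of the set $\{x_j\}\cup(N_j\setminus N_i)$ and all
neighbors of the factors in this set.
\end{enumerate}
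\end{definition}

In~\cite{YWL}, part~(a) is phrased through paths of length at most $r$ that
avoid $v$ and join two distinct neighbors of $v$. These are exactly the short
loops through $v$ with $v$ deleted. The set in part~(b) is obtained there by
adding the sets $M_f$ until nothing changes.

For a node set $N$, let $\Phi_N$ be the product of its factors, and let
$\bm x_{N\setminus j}$ denote its variables other than $x_j$. An empty product
equals $1$, and integration over no variables does nothing. ENMP has one
message $q_{i\leftarrow j}$ for each pair with $x_j\in\bm x_{N_i\setminus i}$.
At iteration $t\ge1$ it computes
\begin{equation}\label{eq:update}
q^{t}_{i\leftarrow j}(x_j)
=\int\Phi_{N_{j\setminus i}}
\prod_{x_k\in\bm x_{N_{j\setminus i}\setminus j}}
q^{t-1}_{j\leftarrow k}(x_k)\;d\bm x_{N_{j\setminus i}\setminus j},
\end{equation}
and from the final messages it forms the beliefs
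\begin{equation}\label{eq:belief}
q_i(x_i)=\frac1{Z_i}\int\Phi_{N_i}
\prod_{x_j\in\bm x_{N_i\setminus i}}
q_{i\leftarrow j}(x_j)\;d\bm x_{N_i\setminus i},
\end{equation}
where $Z_i$ normalizes $q_i$. We allow messages to be any measurable functions
with values in $[0,\infty]$, with $0\cdot\infty=0$, so that every update is
defined.

\section{The Cluster Graph Method}\label{sec:method}

\subsection{Cluster graph modeling}

\begin{definition}[Cluster graph]
Two factors are \emph{linked} if they lie on a common short loop. The
\emph{clusters} are the classes of the equivalence relation on $\mathcal F$
generated by linking. The \emph{cluster graph} $\mathbb T$ is the simple
bipartite graph on the variables and the clusters in which a variable is
adjacent to a cluster if it is adjacent in $\mathbb G$ to a factor of that
cluster.
\end{definition}

We read a node set of $\mathbb T$ as a node set of $\mathbb G$ by replacing
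each cluster with its factors. Since clusters are disjoint, this respects
unions and differences.

\begin{lemma}\label{lem}
Let $\mathbb G$ be connected.
\begin{enumerate}
\item[\textit{(P1)}] For every $r$, the set $N_i$ is the ball of radius two
about $x_i$ in $\mathbb T$. That is, it consists of $x_i$, the clusters
adjacent to $x_i$, and the variables adjacent to those clusters.
\item[\textit{(P2)}] If every loop of $\mathbb G$ is short, then $\mathbb T$
is a tree.
\end{enumerate}
\end{lemma}

Both properties are proved from the definitions in Appendix~\ref{app}.

\subsection{Message passing in the exact regime}

The following is~\cite[Theorem~1]{YWL}, where the iteration bound is stated
as $|\mathcal X|$.

\begin{theorem}\label{thm}
Let $\mathbb G$ be a connected factor graph with at least one loop, and let
$r\ge\mathcal L_{\max}-2$. From any initial messages, the
updates~\eqref{eq:update} reach a fixed point within $|\mathcal X|-1$
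iterations. This fixed point is unique, and its beliefs are $q_i(x_i)=P(x_i)$
for all $x_i\in\mathcal X$.
\end{theorem}

\begin{proof}
By (P2), $\mathbb T$ is a tree. Root it at an arbitrary variable $x_i$. For
each variable $x_j$, let $\Gamma_j$ be its set of grandchildren, which are
variables. Let $R_j$ consist of $x_j$, its children, and $\Gamma_j$. Then
\begin{equation}\label{eq:levels}
N_i=R_i,\qquad N_{j\setminus h}=R_j\quad\text{whenever }x_j\in\Gamma_h.
\end{equation}
The first identity is (P1). For the second, (P1) says that $N_j$ consists of
$R_j$, the parent $c$ of $x_j$, and the neighbors of $c$. The ball $N_h$
contains $c$ and its neighbors. It misses the children and grandchildren of
$x_j$, which are at distances three and four from $x_h$. Hence
$\{x_j\}\cup(N_j\setminus N_h)=R_j$, and this set already contains all
neighbors of its factors.

Let $\Psi_j$ be the product of all factors in the clusters below $x_j$, and
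let $m_j(x_j)$ be the integral of $\Psi_j$ over the variables strictly below
$x_j$. We have $\Psi_j=\Phi_{R_j}\prod_{x_k\in\Gamma_j}\Psi_k$, and in this
product the variables strictly below $x_k$ occur only in $\Psi_k$. Integrating
those variables first gives, by Tonelli's theorem,
\begin{equation}\label{eq:rec}
m_j(x_j)=\int\Phi_{R_j}\prod_{x_k\in\Gamma_j}m_k(x_k)\;d\Gamma_j .
\end{equation}

\emph{(i) Convergence.}
Let $n_j\ge1$ be the number of variables in the subtree rooted at $x_j$. We
show by induction on $t$ that
\begin{equation}\label{eq:claim}
q^t_{h\leftarrow j}=m_j
\qquad\text{whenever }x_j\in\Gamma_h\text{ and }t\ge n_j .
\end{equation}
For $t=0$ there is nothing to prove. If $t\ge n_j$, then each
$x_k\in\Gamma_j$ has $n_k\le t-1$, so $q^{t-1}_{j\leftarrow k}=m_k$.
By~\eqref{eq:levels}, the update of $q^t_{h\leftarrow j}$ is then the
right-hand side of~\eqref{eq:rec}, which proves~\eqref{eq:claim}.

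The messages received by the root $x_i$ come from the variables
$x_j\in\Gamma_i$, for which $n_j\le|\mathcal X|-1$. For $t\ge|\mathcal X|-1$,
they therefore depend on neither $t$ nor the initialization. Since the root
was arbitrary, the whole family $q^t$ equals one family $\bar q$ for all such
$t$ and all initializations. Two consecutive iterates equal $\bar q$, so
$\bar q$ is a fixed point.

\emph{(ii) Uniqueness.}
An iteration started at a fixed point stays there, and by~(i) it reaches
$\bar q$. That fixed point is thus $\bar q$.

\emph{(iii) Exactness.}
By~\eqref{eq:levels}--\eqref{eq:claim}, the integral in~\eqref{eq:belief} at
$\bar q$ equals $m_i(x_i)$. Every cluster and every other variable lies below
the root, so $m_i(x_i)=ZP(x_i)$. Hence $Z_i=Z$ and $q_i(x_i)=P(x_i)$.
\end{proof}

\begin{remark}
The hypothesis on $r$ was used only to make $\mathbb T$ a tree, so the
conclusions hold for every $r$ with this property. This gives a sufficient
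condition for the early exactness noted in~\cite[Remark~3]{YWL}. For example,
take a $2\times n$ grid of variables, $n\ge2$, with one pairwise factor on each
edge. Each square gives a loop of length $8$, and adjacent squares share a
factor. At $r=6$ there is thus a single cluster, and $\mathbb T$ is a star,
although $\mathcal L_{\max}=4n$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The extended neighborhoods of ENMP are the balls of radius two in the graph
obtained by merging factors along short loops. In the exact regime this graph
is a tree, and each residual neighborhood consists of a variable and the two
levels below it. The theorem of Yang, Wang, and Lan then follows by the same
induction as the exactness of BP on trees. For Gaussian factor graphs, this
includes the exactness of both means and variances.

\appendix
\section{Proof of Lemma~\ref{lem}}\label{app}

\subsection{Proof of (P1)}

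Let $B$ be the ball. The set $N_i$ contains $x_i$ and the factors adjacent to
it. With any factor, it also contains the neighbors of that factor and all
factors linked to it. Hence $B\subseteq N_i$.

Conversely, $B$ contains $x_i$, the neighbors of $x_i$, and the neighbors of
every factor in $B$. A short loop through a factor $f\in B$ lies in $B$,
because its factors belong to the cluster of $f$ and its variables are
adjacent to that cluster. This covers the short loops through $x_i$, since
each passes through a factor adjacent to $x_i$. Thus $B$ contains $M_{x_i}$
and contains $M_f$ for each factor $f\in B$. By minimality,
$N_i\subseteq B$. \qed

\subsection{Proof of (P2)}

The graph $\mathbb T$ is connected because $\mathbb G$ is. Let $x$ be any
variable. A loop stays connected when one node is deleted, so linked factors
are connected in $\mathbb G-x$. Each cluster therefore lies in one component
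of $\mathbb G-x$.

Suppose that a loop of $\mathbb T$ passes through $x$, and let $c\ne c'$ be
the two clusters next to $x$ on it. Along the rest of the loop, consecutive
clusters share an adjacent variable other than $x$, so $c$ and $c'$ lie in the
same component of $\mathbb G-x$. Choose factors $f\in c$ and $f'\in c'$
adjacent to $x$. A path from $f$ to $f'$ in $\mathbb G-x$ closes through $x$
to a loop of $\mathbb G$, which is short by hypothesis. Thus $f$ and $f'$ are
linked, contradicting $c\ne c'$. Any loop of the bipartite graph $\mathbb T$
would pass through a variable, so $\mathbb T$ is a tree. \qed

\end{document}
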